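\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\ruleset}[1]{\textsc{#1}}
\newcommand{\cclass}[1]{\ensuremath{\mathord{\rm #1}}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\DeclareMathOperator{\maj}{maj}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Eight Quantified Boolean Formula Games in Two Lemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Burke varied three rules of the Quantified Boolean Formula game, \ruleset{QBF}, to obtain eight rulesets played on arbitrary Boolean formulas. He showed that two are in \cclass{P} and that the other six, including \ruleset{QBF}, are \cclass{PSPACE}-complete. His proof depends on the hardness of \ruleset{Positive CNF}, \ruleset{Snort} and \ruleset{Proper 2-Coloring}. We prove the same classification from the hardness of \ruleset{QBF} alone, using two short lemmas. The first simulates a quantifier by a majority gate, adapting a gadget of Demer, Selinger and Wang. The second adds contradictory disjuncts that turn a contest over the value of a formula into a contest for the last move. The hard formulas are not in conjunctive normal form.
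\end{abstract}

\section{Introduction}

\subsection{Formulas as Games}
\label{section:qbf}

In a finite two-player game with perfect information, no chance and no draws, exactly one player has a winning strategy. We say that this player \emph{wins} the position. The complexity of a ruleset is the complexity of deciding who wins a given position.

In the game \ruleset{QBF}, players named True and False alternately choose values for $x_0, x_1, \ldots, x_{n-1}$, in that order, and True wants a given Boolean formula $f$ to come out true. Moving first, True wins exactly when the sentence
\begin{equation}
  \label{eq:qbf}
  Q_0 x_0 \, Q_1 x_1 \cdots Q_{n-1} x_{n-1} : f(x_0, \ldots, x_{n-1})
\end{equation}
holds, where $Q_i$ is $\exists$ for even $i$ and $\forall$ for odd $i$. Deciding such sentences is \cclass{PSPACE}-complete \cite{SM}. This is the only outside result that our proofs use. By appending an unused variable if necessary, we assume that $n$ is odd.

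\subsection{Earlier Proofs}

Burke \cite{Burke} defined seven variants of \ruleset{QBF} and proved five of them \cclass{PSPACE}-complete. One of his reductions starts from \ruleset{QBF}. The other four start from games whose hardness needs a separate proof:

\begin{itemize}
  \item Two start from \ruleset{Positive CNF}, proved hard by Schaefer \cite{Schaefer}.
  \item One starts from \ruleset{Snort}, proved hard by Schaefer through a partizan version of \ruleset{Node Kayles} \cite{Schaefer}.
  \item One starts from \ruleset{Proper 2-Coloring}, proved hard by Beaulieu, Burke and Duch\^ene \cite{BBD} using Schaefer's theorem on \ruleset{Node Kayles}.
\end{itemize}

Byskov \cite{Byskov} gave a simpler proof for \ruleset{Positive CNF}. Ahlroth and Orponen \cite{AO} and Rahman and Watson \cite{RW} studied \ruleset{QBF} with a free order of play, proving it hard on 6-CNF and 5-CNF formulas respectively. These works give other routes to the results in the first item.

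The proof below replaces all five reductions, together with the hardness proofs behind them, by Lemmas \ref{lemma:quantifier} and \ref{lemma:goal}. It uses no graphs and no intermediate rulesets, and its only tactical argument concerns the first four moves of a game. Like Burke's theorem statements, it concerns arbitrary formulas. Section \ref{section:future} discusses restricted classes.

\subsection{Sources of the Gadgets}

Forcing an order of play by threats goes back at least to Schaefer \cite{Schaefer}. The closest precedent for Lemma \ref{lemma:quantifier} is the work of Demer, Selinger and Wang on the values of monotone set coloring games. In that setting our gadget is their one-sided binary choice gadget, made of a two-cell choice and a one-cell forcing move \cite[Lemmas 3.5 and 3.16, Proposition 4.2]{DSW}. They use it to realize game values, and they measure size by the number of cells. We write it as a formula in which the rest of the game appears only once, so that iterating it is a polynomial-time reduction. We also verify it directly, without monotonicity and even when players may assign either value.

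Lemma \ref{lemma:goal} uses the term $v \wedge \overline{v}$, which Burke adds to individual clauses in his reduction for ordered play. Adding it to the whole formula, once for every variable, makes the order of play irrelevant to the argument. This is what removes the need for the two graph games.

\section{The Three Toggles}

We recall the rulesets of \cite{Burke}. A game is played on a formula built with $\wedge$, $\vee$ and negation, together with an ordered list of variables that includes all those in the formula. Each move assigns $\T$ or $\F$ to one \emph{free} (unassigned) variable. Unless we say otherwise, all variables start free and True moves first. A ruleset is named by its settings of three \emph{toggles}.

\subsection{Play Location}

\begin{itemize}
  \item \textbf{local}: Only the first free variable in the list may be played.
  \item \textbf{anywhere}: Every free variable may be played.
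\end{itemize}

\subsection{Boolean Choice}

\begin{itemize}
  \item \textbf{either}: Both values are available to both players.
  \item \textbf{by player}: True must assign $\T$, and False must assign $\F$.
\end{itemize}

\subsection{Goal}

\begin{definition}[Blatant Values]
  A variable assigned $\T$ is \emph{blatantly true}, one assigned $\F$ is \emph{blatantly false}, and a free variable is neither. Negation exchanges the two properties. A disjunction is blatantly true when some disjunct is, and blatantly false when every disjunct is. A conjunction is blatantly false when some conjunct is, and blatantly true when every conjunct is.
\end{definition}

When no variable is free, these are the usual rules of evaluation, so ``blatantly false'' then means ``false''.

\begin{itemize}
  \item \textbf{different}: Play continues until no variable is free. The value of the formula names the winner.
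  \item \textbf{same}: A move is illegal if it leaves the formula blatantly false. A player with no legal move loses.
\end{itemize}

\subsection{The Classification}

Table \ref{table:main} states the result to be proved. The ruleset \ruleset{either-local-different} is \ruleset{QBF} itself.

\begin{table}[ht]
  \begin{center}
    \begin{tabular}{|c|c|c||c|c|}
      \hline
      choice & location & goal & complexity & proof \\ \hline \hline
      by player & local & different & in \cclass{P} & Theorem \ref{theorem:easy} \\ \hline
      by player & local & same & in \cclass{P} & Theorem \ref{theorem:easy} \\ \hline
      either & local & different & \cclass{PSPACE}-complete & \ruleset{QBF} \\ \hline
      by player & anywhere & different & \cclass{PSPACE}-complete & Theorem \ref{theorem:different} \\ \hline
      either & anywhere & different & \cclass{PSPACE}-complete & Theorem \ref{theorem:different} \\ \hline
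      either & local & same & \cclass{PSPACE}-complete & Theorem \ref{theorem:same} \\ \hline
      by player & anywhere & same & \cclass{PSPACE}-complete & Theorem \ref{theorem:same} \\ \hline
      either & anywhere & same & \cclass{PSPACE}-complete & Theorem \ref{theorem:same} \\ \hline
    \end{tabular}
  \end{center}
  \caption{Burke's classification, for arbitrary Boolean formulas}
  \label{table:main}
\end{table}

All eight rulesets are in \cclass{PSPACE}. Indeed, a game has at most one move per variable, and both the legality of a move and the final result can be checked in polynomial time. A depth-first search of the game tree therefore needs only polynomial space. In the completeness proofs it remains to show hardness.

\section{By-Player-Local-X Rulesets}

\begin{theorem}
  \label{theorem:easy}
  \ruleset{by-player-local-different} and \ruleset{by-player-local-same} are in \cclass{P}.
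\end{theorem}

\begin{proof}
  As Burke observed, no position has more than one legal move. Playing the game out finds the winner in polynomial time.
\end{proof}

\section{X-Anywhere-Different Rulesets}

Throughout this section, fix one of the rulesets \ruleset{by-player-anywhere-different} and \ruleset{either-anywhere-different}. A player \emph{holds} a variable if it has that player's value ($\T$ for True, $\F$ for False), no matter who assigned it. To \emph{take} a free variable is to assign it one's own value. This is legal in both rulesets.

We write the majority function as
\[
  \maj(p,q,r) = (p \wedge q) \vee \bigl((p \vee q) \wedge r\bigr).
\]
It equals $r$ whenever $p \neq q$, and $r$ occurs in it only once.

\begin{definition}[Quantifier Gadgets]
  For a formula $g$ and a variable $x$ in its list, add two new variables $y$ and $z$ to the list, and put
  \[
    E_x(g) = \maj(x,\, y,\, z \wedge g), \qquad A_x(g) = \maj(x,\, y,\, z \vee g).
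  \]
  The \emph{chooser} is True for $E_x(g)$ and False for $A_x(g)$. The other player is the \emph{responder}.
\end{definition}

\subsection{Sample Game}
\label{section:sample}

The true sentence $\exists x : \overline{x}$ becomes the formula $E_x(\overline{x}) = \maj(x, y, z \wedge \overline{x})$. True wants $x = \F$, and can get it without ever assigning $\F$:

\begin{itemize}
  \item True takes $y$, threatening to win by taking $x$.
  \item False blocks by taking $x$.
  \item True takes $z$ and wins, since $\maj(\F, \T, \T) = \T$.
\end{itemize}

Opening with $z$ would hand the choice to False, who would take $y$. Both values of $x$ would then make the formula false.

\subsection{\cclass{PSPACE}-completeness}

Let $g[b]$ denote $g$ with the value $b$ substituted for $x$, and with $x$ removed from the list.

\begin{lemma}[One Quantifier]
  \label{lemma:quantifier}
  Let $h$ be $E_x(g)$ or $A_x(g)$. The chooser wins $h$ moving first if and only if, for some $b \in \{\T, \F\}$, the chooser wins $g[b]$ moving second.
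\end{lemma}

\begin{proof}
  The third argument of the majority has the responder's value if he holds $z$, and it equals $g$ if the chooser holds $z$. Hence, however the other variables are assigned:
  \begin{enumerate}
    \item[(a)] if the chooser holds $x$ and $y$, she wins;
    \item[(b)] if the responder holds any two of $x, y, z$, he wins;
    \item[(c)] if the chooser holds $z$, and $x = b$ and $y = \overline{b}$, then $h$ equals $g[b]$.
  \end{enumerate}
  Let $S_b$ be the position in (c), with all other variables free and the responder to move. The chooser wins $S_b$ exactly when she wins $g[b]$ moving second.

  Suppose that the chooser wins some $S_b$. She opens by taking $x$ if $b$ is her value, and $y$ otherwise. If the responder takes the other of these two variables, she takes $z$ and reaches $S_b$. If he does not, that variable is now hers or is free for her to take, and she wins by (a).

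  Suppose instead that the responder wins both $S_\T$ and $S_\F$. After any opening move, at least one of $x, y$ is free, and he takes one that is. Consider the other two of $x, y, z$ after the chooser's second move. If she holds both, then her two moves were spent on them, so the position is $S_\T$ or $S_\F$ and he wins. Otherwise one of them is now his or is free for him to take, and he wins by (b).
\end{proof}

\begin{theorem}
  \label{theorem:different}
  \ruleset{by-player-anywhere-different} and \ruleset{either-anywhere-different} are \cclass{PSPACE}-complete, even for initial positions with an odd number of variables.
\end{theorem}

\begin{proof}
  Replace each quantifier in \eqref{eq:qbf} by its gadget. That is, put $h_n = f$ and, for $i = n-1, \ldots, 0$,
  \[
    h_i = \begin{cases}
      E_{x_i}(h_{i+1}) & \text{if $i$ is even,} \\
      A_{x_i}(h_{i+1}) & \text{if $i$ is odd.}
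    \end{cases}
  \]
  Each step adds two variables and five occurrences of variables. So $h_0$ can be written down in polynomial time, and it has $3n$ variables, an odd number.

  Let True move first on $h_i$ for even $i$, and False for odd $i$. We claim that, with any values substituted for $x_0, \ldots, x_{i-1}$, True wins $h_i$ exactly when $Q_i x_i \cdots Q_{n-1} x_{n-1} : f$ holds. For $i = n$ no variable is left, and this is the winning condition. For $i < n$, Lemma \ref{lemma:quantifier} says that True wins $h_i$ exactly when True wins $h_{i+1}$ for some value of $x_i$ (if $i$ is even) or for both values of $x_i$ (if $i$ is odd). The claim follows by downward induction. In particular, True wins $h_0$ exactly when \eqref{eq:qbf} holds.
\end{proof}

\section{X-X-Same Rulesets}

One transformation converts the different goal into the same goal, whatever the other two toggles are. For a formula $g$ with variable list $v_1, \ldots, v_m$, keep the list and put
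\[
  g^* = g \vee (v_1 \wedge \overline{v_1}) \vee \cdots \vee (v_m \wedge \overline{v_m}).
\]

\subsection{Sample Game}

Let $g = \maj(x, y, z \wedge \overline{x})$, and replay the two lines of Section \ref{section:sample} on $g^*$ in \ruleset{by-player-anywhere-same}:

\begin{itemize}
  \item True takes $y$, False takes $x$, and True takes $z$. The formula is true, so the last move is legal. False has no move and loses.
  \item True takes $z$ and False takes $y$. Assigning $x$ would now make $g^*$ blatantly false, so True has no move and loses.
\end{itemize}

\subsection{\cclass{PSPACE}-completeness}

\begin{lemma}[Changing the Goal]
  \label{lemma:goal}
  Fix the play location and the Boolean choice, and let $m$ be odd. Moving first, True wins $g^*$ under the same goal if and only if True wins $g$ under the different goal.
\end{lemma}

\begin{proof}
  While some $v_j$ is free, $v_j \wedge \overline{v_j}$ is not blatantly false, so neither is $g^*$. The two games therefore allow exactly the same first $m-1$ moves. Since $m$ is odd, it is then True's turn, with one variable free. Once that variable is assigned, $g^*$ is blatantly false exactly when $g$ is false. So True has a legal last move on $g^*$, and thereby wins, exactly when True has a last move that makes $g$ true.
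\end{proof}

\begin{theorem}
  \label{theorem:same}
  \ruleset{either-local-same}, \ruleset{by-player-anywhere-same} and \ruleset{either-anywhere-same} are \cclass{PSPACE}-complete.
\end{theorem}

\begin{proof}
  By Section \ref{section:qbf} and Theorem \ref{theorem:different}, the three corresponding rulesets with the different goal are \cclass{PSPACE}-hard on initial positions with an odd number of variables. By Lemma \ref{lemma:goal}, the polynomial-time map $g \mapsto g^*$ is a reduction in each case.
\end{proof}

\section{Conclusions}

Every entry of Table \ref{table:main} is now proved. Free order of play costs two extra variables per quantifier, and the change of goal costs none. Since $h_0^*$ and $h_0$ are logically equivalent, the single formula $h_0^*$ serves for all four rulesets with play anywhere: in each of them, the first player wins it exactly when \eqref{eq:qbf} holds.

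\section{Future Work}
\label{section:future}

The formulas built here are nested, with depth growing with $n$. The longer routes give additional information about the shape of hard formulas. For example, Burke's reductions produce positive CNF formulas for the rulesets of Theorem \ref{theorem:different} and 2-CNF formulas for \ruleset{by-player-anywhere-same}, and \cite{AO, RW} bound the clause width for \ruleset{either-anywhere-different}. These refinements are not part of the classification, and we do not reprove them. It would be useful to have an equally short argument that flattens $h_0$ into CNF while preserving the winner.

\end{document}
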